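# An integral test for the law of the iterated logarithm of bivariate empirical $W_1$ distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Kantorovich distance between the two marginal empirical measures of a stationary ergodic sequence of pairs $(X_k,Y_k)$. Fix a bound, tending to zero, on the dependence coefficients of Berthet, Dedecker and Merlevède, and a bound on the decreasing rearrangement of $t\mapsto\mathrm{Var}(\mathbf 1_{X_0\le t}-\mathbf 1_{Y_0\le t})$. We find the necessary and sufficient condition for all sequences obeying these bounds to satisfy the compact law of the iterated logarithm. It is strictly weaker than their condition for the central limit theorem, which answers their question. We also determine the exact conditions for the central limit theorem and for the Marcinkiewicz–Zygmund law of order $p\in(1,2)$. When the coefficients vanish, our condition is strictly stronger than the i.i.d. criterion. In that case, a prescribed strong mixing rate restores the i.i.d. criterion if and only if it is $O(\exp(-n^\delta))$ for some $\delta>0$.

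**Keywords.** Kantorovich distance, law of the iterated logarithm, integral test, stationary sequences, counterexamples

**Mathematics Subject Classification.** 60F15, 60F05, 60G10, 60B12

## 1 Introduction

Consider a stationary ergodic sequence $(X_k,Y_k)_{k\in\mathbb Z}$ of pairs of real random variables. Write $F,G$ for the marginal distribution functions and $F_n,G_n$ for their empirical counterparts. We are interested in
$$\mathcal W_n=W_1(F_n,G_n)-W_1(F,G),\qquad\text{where}\quad W_1(F,G)=\int_{\mathbb R}|F-G|\,dt .$$
Let $\mathbb E_k$ be the conditional expectation given $(X_i,Y_i)_{i\le k}$, and put
$$Z_k(t)=\mathbf 1_{X_k\le t}-\mathbf 1_{Y_k\le t}-F(t)+G(t),\qquad V(t)=\mathbb EZ_0(t)^2,$$
$$\alpha_{X,Y}(0)=1,\qquad \alpha_{X,Y}(k)=\sup_t\mathbb E|\mathbb E_0Z_k(t)|\quad(k\ge1).$$

Berthet, Dedecker and Merlevède [2] proved that $\sqrt n\,\mathcal W_n$ converges in law when
$$\int_{\mathbb R}\Big(\sum_{k\ge0}\alpha_{X,Y}(k)\wedge V(t)\Big)^{1/2}dt<\infty. \tag{1.1}$$
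Using a theorem of Cuny [4], they obtained the compact law of the iterated logarithm (LIL) under a stronger condition. They asked whether (1.1) is enough [2, Remark 3.3]. Dedecker and Merlevède [6] later proved a strong invariance principle under the analogue of (1.1) in which $\alpha_{X,Y}$ is replaced by Rosenblatt's coefficients and $V$ by the marginal tails. All these conditions force the limiting covariance to be that of a Gaussian vector of $\mathbb L_1(dt)$. For i.i.d. variables, the Ledoux–Talagrand theorem [9, Theorem 8.6] shows that the LIL needs less.

In this paper we determine how far the conditions of [2] on $\alpha_{X,Y}$ and $V$ can be weakened. Suppose that $\alpha_{X,Y}(k)\to0$, and set
$$\Lambda(v)=\sum_{k\ge0}\alpha_{X,Y}(k)\wedge v,\qquad J(x)=\int_{\{V>\exp(-e^x)\}}\sqrt{\Lambda(V(t))}\,dt,$$
so that (1.1) means that $J$ is bounded. Our main result, Proposition 3.2, gives the compact LIL when
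$$\iint\Lambda(V(s)\wedge V(t))\,ds\,dt<\infty\quad\text{and}\quad\int_1^\infty\frac{J(x)^2}{x^2}\,dx<\infty. \tag{1.2}$$
If either integral diverges, we construct a $\beta$-mixing sequence, with no larger coefficients and the same $V$ up to rearrangement, for which even the bounded LIL fails. Optimality is thus meant over a class of sequences, and a particular sequence may do better.

The first integral in (1.2) is of the Doukhan–Massart–Rio type [7, 10]. The second one is needed even when $(Z_k)$ is a martingale difference sequence, although $J(x)=o(\sqrt x)$ can replace it for i.i.d. pairs. This contrasts with 2-smooth spaces, where a finite second moment suffices for martingale differences just as for independent variables [3]. For martingale differences, Proposition 4.1 identifies the mixing rates that restore the i.i.d. criterion.

To our knowledge, Propositions 3.2 and 4.1 are new. Propositions 3.1 and 3.3 complete the picture by more familiar arguments. Several tools are borrowed. Runs with random signs are in the spirit of the examples of [7]. The truncation is Rio's [10, 11], as used in [5, 6]. Hopf's inequality serves a related purpose in [3], and Lemma 3.1 uses the perturbed test function method [8].

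## 2 Notations and a family of examples

We write $\|\cdot\|$ for the norm of $\mathbb L_1(dt)$, $\langle f,x\rangle=\int fx\,dt$, and $|B|$ for the Lebesgue measure of $B$. Let $S_n=Z_1+\dots+Z_n$ and $LLx=\log\log(x\vee e^e)$. The letter $C$ denotes constants.

Fix a nonincreasing sequence $a=(a_k)_{k\ge0}$ with $a_0=1$ and $a_k\to0$. Fix also a nonincreasing right-continuous $H:[0,\infty)\to[0,1]$ with $H(0)>0$ and $H(t)\to0$. For $u\in(0,1)$ let
$$\ell(u)=\#\{k\ge 0:a_k>u\},\qquad Q(u)=|\{H>u\}|,\qquad R(u)=\ell(u)Q(u).$$
These functions are nonincreasing and right-continuous, and $Q(u)>t$ if and only if $H(t)>u$. From now on,
$$\Lambda(v)=\sum_{k\ge0}a_k\wedge v=\int_0^v\ell(u)\,du,\qquad J(x)=\int_{\{H>\exp(-e^x)\}}\sqrt{\Lambda(H(t))}\,dt .$$

Let $\mathcal C(a,H)$ be the class of stationary ergodic sequences such that
$$\alpha_{X,Y}(k)\le a_k\ \text{ for all }k,\qquad |\{V>u\}|\le Q(u)\ \text{ for all }u\in(0,1).$$
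In this class, $\int\phi(V)\le\int\phi(H)$ for every nondecreasing $\phi$ with $\phi(0)=0$. The setting of the introduction corresponds to $a=\alpha_{X,Y}$, with $H$ the decreasing rearrangement of $V$. Each sufficient condition below implies $\int V<\infty$, and hence $Z_0\in\mathbb L_1(dt)$ and $W_1(F,G)<\infty$.

**Lemma 2.1.** *For $t\in B$, let $\Xi(t)$ be a finite sum of independent symmetric variables, each bounded by $L(t)$, and let $s(t)^2=\mathbb E\,\Xi(t)^2$. Then $\mathbb E|\Xi(t)|\ge(s(t)-L(t))/2$. If $L\le s$ on $B$ and $\int_Bs<\infty$, then*
$$\mathbb P\Big(\int_B|\Xi|\ge\frac14\int_Bs\Big)\ge\frac1{16}.$$

**Proof.** If $L\le s$, then $\mathbb E\,\Xi^4\le3s^4+L^2s^2\le4s^4$, and Hölder's inequality gives $\mathbb E|\Xi|\ge s/2$. This proves the first claim. Since $\mathbb E(\int_B|\Xi|)^2\le(\int_Bs)^2$, the second follows from the Paley–Zygmund inequality. ∎

**The construction.** Choose $u_0\in(0,1)$, a countable partition of $(0,1)$ into intervals $I_i$ of positive length, and integers $N_i\ge1$. We require that one interval contain $(u_0,1)$ and have $N_i=1$. Let $\tilde\ell=\ell$ on $(0,u_0]$ and $\tilde\ell=1$ on $(u_0,1)$, and put
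$$\nu(du)=\frac{du}{\tilde\ell(u)},\qquad c_0=\sum_i\frac{\nu(I_i)}{N_i}\le1,\qquad \pi_i=\frac{\nu(I_i)}{c_0N_i}.$$
An *episode* has type $i$ with probability $\pi_i$. It then consists of $N_i$ consecutive *runs*, with independent labels $U$ of law $\nu(\cdot\mid I_i)$. A run with label $U$ lasts $\tilde\ell(U)$ units of time.

The mean time spent in one episode with a label in a set $B$ is $|B|/c_0$. We may therefore concatenate independent episodes and take the stationary version, in which the label $U_0$ at time $0$ is uniform on $(0,1)$.

Now give the runs independent fair signs $\epsilon$. Throughout a run, let $(X_k,Y_k)=(0,Q(U))$ if $\epsilon=1$, and $(X_k,Y_k)=(Q(U),0)$ otherwise. The *basic example* is the one with a single interval and $u_0=1/2$.

**Lemma 2.2.** *This sequence is $\beta$-mixing and belongs to $\mathcal C(a,H)$. Moreover $F=G$ and $V=H\mathbf 1_{[0,\infty)}$, so that $n\mathcal W_n=\|S_n\|$.*

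**Proof.** The sequence regenerates between episodes. Their lengths have finite mean and equal $1$ with positive probability. It is thus a function of a stationary aperiodic Harris chain, hence $\beta$-mixing and ergodic.

By symmetry $F=G$, and $Z_k=\epsilon\mathbf 1_{[0,Q(U))}$ during a run, which gives $V$. Condition on the episodes and on the signs of the runs begun by time $0$. The conditional mean of $Z_k$ vanishes unless $0$ and $k$ lie in the same run. That forces $\ell(U_0)>k$, that is, $U_0<a_k$. Hence $\alpha_{X,Y}(k)\le a_k$. ∎

Let $\tau_0<\tau_1<\cdots$ be the nonnegative times at which episodes end. The variables $\Xi_j=S_{\tau_j}-S_{\tau_{j-1}}$ are i.i.d., and $\tau_j/j\to1/c_0$ almost surely.

## 3 The case of $\alpha$-dependent sequences

### 3.1 Central limit theorem

**Proposition 3.1.** *The sequence $\sqrt n\,\mathcal W_n$ converges in law for every member of $\mathcal C(a,H)$ if and only if $\int_0^\infty\sqrt{\Lambda(H(t))}\,dt<\infty$. If the integral diverges, $\sqrt n\,\mathcal W_n$ is not stochastically bounded for the basic example.*

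**Proof of Proposition 3.1.** Sufficiency is the theorem of [2, Proposition 3.1] recalled at (1.1).

In the basic example, given the runs and their labels, $S_n(t)$ is a Rademacher sum. Call its conditional variance $s_n(t)^2$. By the law of large numbers and the concavity of $\Lambda$,
$$\liminf_n\frac{s_n(t)^2}n\ge\int_0^{H(t)}\tilde\ell(u)\,du\ge\frac{\Lambda(H(t))}2\quad\text{a.s.}$$
If the integral diverges, Fatou's lemma gives $n^{-1/2}\int s_n\to\infty$ almost surely. Applying Lemma 2.1 conditionally, we get $\liminf_n\mathbb P(\sqrt n\,\mathcal W_n>x)\ge1/16$ for every $x$. ∎

### 3.2 Compact law of the iterated logarithm

For $f\in\mathbb L_\infty(dt)$ and $x\in\mathbb L_1(dt)$, let
$$\Gamma(f)=\sum_{k\in\mathbb Z}\mathrm{Cov}(\langle f,Z_0\rangle,\langle f,Z_k\rangle),\qquad \varphi(x)=\int_{F>G}x-\int_{F<G}x+\int_{F=G}|x| .$$
Let $K$ be the set of $x$ such that $\langle f,x\rangle\le\sqrt{\Gamma(f)}$ for all $f$. We say that the *compact LIL* holds if, almost surely, the sequences
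$$\frac{S_n}{\sqrt{2nLLn}}\qquad\text{and}\qquad\sqrt{\frac n{2LLn}}\;\mathcal W_n$$
are relatively compact, with limit sets $K$ and $\varphi(K)$ respectively. Consider the conditions
$$D:=\int_0^1\ell(u)Q(u)^2\,du<\infty,\tag{A}$$
$$\int_1^\infty\frac{J(x)^2}{x^2}\,dx<\infty.\tag{B}$$

**Proposition 3.2.**

(a) *If (A) and (B) hold, every member of $\mathcal C(a,H)$ satisfies the compact LIL.*

(b) *If one of them fails, $\mathcal C(a,H)$ contains a $\beta$-mixing sequence with $F=G$ and $V=H\mathbf 1_{[0,\infty)}$ such that*
$$\limsup_{n\to\infty}\sqrt{\frac n{LLn}}\;W_1(F_n,G_n)=\infty\quad\text{almost surely.}\tag{3.1}$$

**Remark 3.1.** We have $D=\iint\Lambda(H(s)\wedge H(t))\,ds\,dt\le(\int\sqrt{\Lambda(H)})^2$. Hence (1.1) implies (A) and (B), and the question in [2, Remark 3.3] has a positive answer.

**Remark 3.2.** Let $a_k=(k+1)^{-r}$ with $r>1$, or $a_k=0$ for $k\ge1$. Choose $H$ so that, for large $t$,
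$$\Lambda(H(t))\asymp\frac1{t^2(\log t)^2(\log\log t)(\log\log\log t)^\kappa}.$$
Then (A) holds and $J(x)\asymp\sqrt x\,(\log x)^{-\kappa/2}$. The condition of Proposition 3.1 fails for every $\kappa$. The LIL holds throughout the class exactly when $\kappa>1$.

Put $v_i=\exp(-e^{2^i})$ and $J_i=J(2^i)$ for $i\ge0$. Since $J$ is nondecreasing, (B) is equivalent to $\sum_i2^{-i}J_i^2<\infty$. Note also that (A) implies $\Lambda(1)=\sum_ka_k<\infty$.

**Proof of Proposition 3.2 (b).** If (A) fails, take the basic example. The i.i.d. real variables $\int\Xi_j\,dt$ have second moment $c_0^{-1}\int\tilde\ell Q^2=\infty$. By Strassen's converse to the LIL [12], their partial sums divided by $\sqrt{jLLj}$ are almost surely unbounded. This gives (3.1).

Assume now that (A) holds and (B) fails. Take $u_0=v_0$, the interval $(v_0,1)$, and
$$I_i=(v_{i+1},v_i],\qquad N_i=1+\lfloor R(v_{i+1})^2\rfloor\qquad(i\ge0).$$
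Monotonicity gives $Q(u)^2\Lambda(u)\le D$ and $u\ell(u)\le\Lambda(u)$, so $R(u)\le C/u$. For an episode of type $i$ we therefore have $\|\Xi\|\le Cv_{i+1}^{-3}$, and so $LL\|\Xi\|\le C2^i$.

Condition on type $i$, and let $t$ satisfy $H(t)\in I_i$. Then $\Xi(t)$ is a sum of $N_i$ independent symmetric variables bounded by $\ell(v_{i+1})$, with total variance
$$\frac{N_i}{\nu(I_i)}\big(\Lambda(H(t))-\Lambda(v_{i+1})\big).$$
These $t$ form a set of measure at most $Q(v_{i+1})$. Integrating the first bound of Lemma 2.1 over this set,
$$2\,\mathbb E\big(\|\Xi\|\mid\text{type }i\big)\ge\sqrt{\frac{N_i}{\nu(I_i)}}\big(J_{i+1}-J_i-\sqrt D\big)-R(v_{i+1})\ge\sqrt{\frac{N_i}{\nu(I_i)}}\big(J_{i+1}-J_i-\sqrt D-1\big).$$
By Jensen's inequality and the definition of $\pi_i$,
$$\mathbb E\,\frac{\|\Xi\|^2}{LL\|\Xi\|}\ge\frac1C\sum_{i\ge0}2^{-i}\big(J_{i+1}-J_i-\sqrt D-1\big)_+^2 .\tag{3.2}$$
This series diverges. Otherwise $2^{-i/2}(J_{i+1}-J_i)$ would be square summable. Convolution with $(2^{-i/2})$ would then show that $2^{-i/2}J_i$ is square summable, which is (B).

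Hence $\sum_j\mathbb P(\|\Xi_j\|>M\sqrt{jLLj})=\infty$ for every $M$. The second Borel–Cantelli lemma and the bound $\|\Xi_j\|\le\|S_{\tau_j}\|+\|S_{\tau_{j-1}}\|$ give (3.1). ∎

Part (a) rests on the following inequality.

**Lemma 3.1.** *Let $\rho$ be positive and integrable on a Borel set $T$, and let $\lambda>0$. Let $\xi_k,\gamma_k,r_k$ be adapted $\mathbb L_1(T)$-valued variables such that*
$$\mathbb E_{k-1}(\xi_k+\gamma_k)=\gamma_{k-1}+r_{k-1},\qquad\lambda(\|\xi_k\|+\|\gamma_k\|)\le1/2 .$$
*Put*
$$h_k=\|\xi_k\|(\|\xi_k\|+\|\gamma_k\|),\qquad d_k=\int_T\frac{|\xi_k|(|\xi_k|+|\gamma_k|)}\rho,\qquad A_k=2\sum_{j=1}^k(\lambda h_j+d_j+\|r_{j-1}\|).$$
*Then, for $z>0$, with probability at least $1-2e^{-z}$,*
$$\|\xi_1+\dots+\xi_k\|\le\int_T\rho+\frac z\lambda+A_k\quad\text{for all }k\ge1 .$$

**Proof.** Let $\Sigma_k=\xi_1+\dots+\xi_k$, and set
$$\Phi_k=\int_T\sqrt{\Sigma_k^2+\rho^2},\qquad f_k=\frac{\Sigma_k}{\sqrt{\Sigma_k^2+\rho^2}},\qquad P_k=e^{\lambda(\Phi_k-A_k)}\big(1+\lambda\langle f_k,\gamma_k\rangle\big).$$
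We show that $(P_k)$ is a supermartingale. Write $x=\lambda\langle f_{k-1},\xi_k\rangle$ and $y=\lambda\langle f_{k-1},\gamma_k\rangle$, so that $|x|+|y|\le1/2$. The second derivative of $s\mapsto\sqrt{s^2+\rho^2}$ lies in $[0,1/\rho]$. Therefore
$$\lambda(\Phi_k-\Phi_{k-1})\le x+\frac\lambda2\int_T\frac{\xi_k^2}\rho,\qquad 1+\lambda\langle f_k,\gamma_k\rangle\le(1+y)\exp\Big(2\lambda\int_T\frac{|\xi_k\gamma_k|}\rho\Big).$$
In addition,
$$\log\frac{e^x(1+y)}{1+x+y}=\int_0^x\frac{y+s}{1+y+s}\,ds\le2|x|(|x|+|y|)\le2\lambda^2h_k .$$
Together, these bounds give
$$P_k\le e^{\lambda(\Phi_{k-1}-A_{k-1})-2\lambda\|r_{k-1}\|}(1+x+y).$$
Since
$$\mathbb E_{k-1}(1+x+y)=1+\lambda\langle f_{k-1},\gamma_{k-1}+r_{k-1}\rangle\le\big(1+\lambda\langle f_{k-1},\gamma_{k-1}\rangle\big)e^{2\lambda\|r_{k-1}\|},$$
we obtain $\mathbb E_{k-1}P_k\le P_{k-1}$. Finally $P_0=\exp(\lambda\int_T\rho)$ and $P_k\ge\frac12e^{\lambda(\|\Sigma_k\|-A_k)}$. The maximal inequality for nonnegative supermartingales concludes the proof. ∎

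Fix a member of $\mathcal C(a,H)$. Call $(\zeta_k)$ *admissible* if $\zeta_k$ is a fixed $\mathbb L_1(dt)$-valued function of $(X_{k-i},Y_{k-i})_{i\ge0}$ and if, for some $c\ge1$, all $k\ge0$ and almost all $t$,
$$|\zeta_0(t)|\le c,\qquad\mathbb E|\mathbb E_0\zeta_k(t)|\le c\,(a_k\wedge V(t)).$$
The sequence $Z$ is admissible with $c=2$, because $\mathbb E|Z_0(t)|\le2V(t)$ by [2, (3.6)].

For admissible $\zeta$ and $u\in(0,1)$, let $T=\{V>u\}$, $q=\ell(u)$ and
$$\xi_k=\mathbf 1_T\zeta_k,\qquad\gamma_k=\mathbf 1_T\sum_{j=1}^{q-1}\mathbb E_k\zeta_{k+j},\qquad r_k=\mathbf 1_T\,\mathbb E_k\zeta_{k+q}.\tag{3.3}$$
Then $\mathbb E_{k-1}(\xi_k+\gamma_k)=\gamma_{k-1}+r_{k-1}$. Since $|T|\le Q(u)$ and $a_q\le u$,
$$\|\xi_k\|+\|\gamma_k\|\le cR(u),\qquad\mathbb E\big(\|r_k\|+\|\zeta_k-\xi_k\|\big)\le c\int V\wedge u\le c\int_0^uQ .\tag{3.4}$$

Now assume (A). Let $g_k=\sum_{j\ge0}|\mathbb E_k\zeta_{k+j}|$ and $\mathcal N(\zeta)^2=\mathbb E(\|\zeta_0\|\,\|g_0\|)$. Bounding either factor of each term by $c$, we get
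$$\mathbb E\big(|\zeta_0(s)|\,g_0(t)\big)\le c^2\Lambda(V(s)\wedge V(t)),\qquad\text{hence}\quad\mathcal N(\zeta)^2\le c^2D .\tag{3.5}$$
Let $\sigma=\sqrt{\Lambda(V)}$. For $B\subset\{V>0\}$ with $\int_B\sigma<\infty$, put
$$\Delta_n(B)=\Big(\int_B\sigma\Big)\,\frac1n\sum_{k=1}^n\int_B\frac{|\zeta_k|\,g_k}\sigma .$$
By (3.5), $\mathbb E\Delta_1(B)\le c^2(\int_B\sigma)^2$. Hopf's maximal inequality gives $\mathbb P(\sup_n\Delta_n(B)>y)\le\mathbb E\Delta_1(B)/y$. So, by the Borel–Cantelli lemma, for any such sets $B^{(i)}$ and any $y_i>0$,
$$\sum_i\frac1{y_i}\Big(\int_{B^{(i)}}\sigma\Big)^2<\infty\quad\Longrightarrow\quad\sup_n\Delta_n(B^{(i)})=o(y_i)\ \text{ a.s.}\tag{3.6}$$

**Lemma 3.2.** *Assume (A), and let $\zeta$ be admissible. Suppose that nonrandom sets $B_m,B_m'$ as above cover $\{V>2^{-m}m^{-4}\}$ for large $m$, and that*
$$\Delta_{2^m}(B_m)+\Delta_{2^m}(B'_m)=o(\log m)\quad\text{a.s.}\tag{3.7}$$
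*Then $\limsup_n\|\zeta_1+\dots+\zeta_n\|/\sqrt{2nLLn}\le4\mathcal N(\zeta)$ almost surely. Such sets always exist under (B).*

**Proof.** Under (B), let $i(m)$ be the least $i\ge0$ with $2^i\ge\log m$. Take $B_m=\{V>v_{i(m)}\}$ and $B_m'=\emptyset$. Then $v_{i(m)}\le e^{-m}$, and (3.7) follows from (3.6) with $y_i=2^i$.

For the main assertion, fix $\varepsilon,\kappa>0$. For large $m$ let
$$n=2^m,\qquad z=2\log m,\qquad y_m=\sqrt{nz},\qquad\lambda_m=\kappa\sqrt{z/n},$$
$$u_m=\inf\{u:2c\lambda_mR(u)\le1\}\vee2^{-m}m^{-4}.$$
By (3.4) and right-continuity, Lemma 3.1 applies to (3.3) with $u=u_m$ and $\lambda=\lambda_m$. On $T$ we take
$$\rho=\frac{\varepsilon y_m}2\Big(\frac{\sigma\mathbf 1_{B_m}}{\int_{B_m}\sigma}+\frac{\sigma\mathbf 1_{B'_m}}{\int_{B'_m}\sigma}\Big),$$
omitting any term that corresponds to a null set. The exceptional probabilities $2m^{-2}$ are summable. Also $\int_T\rho\le\varepsilon y_m$ and $z/\lambda_m=y_m/\kappa$.

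Since $|\xi_k|+|\gamma_k|\le g_k$, the ergodic theorem and (3.7) give, almost surely,
$$\lambda_m\sum_{k\le n}h_k\le\kappa y_m\big(\mathcal N(\zeta)^2+o(1)\big),\qquad\sum_{k\le n}d_k\le\frac{2n}{\varepsilon y_m}\,o(\log m)=o(y_m).$$

It remains to treat $\mathcal R_m=\sum_{k\le n}(\|r_{k-1}\|+\|\zeta_k-\xi_k\|)$. If $u<u_m$, then either $u<2^{-m}m^{-4}$ or $1/\lambda_m<2cR(u)$. As $n/y_m=\kappa/\lambda_m$ grows geometrically, (3.4) and the Cauchy–Schwarz inequality give
$$\sum_m\frac{\mathbb E\mathcal R_m}{y_m}\le C\int_0^1RQ+C\sum_mm^{-2}\Big(\int_0^1Q^2\Big)^{1/2}<\infty .$$
Thus $\mathcal R_m=o(y_m)$ almost surely, and
$$\limsup_m\frac1{y_m}\max_{k\le2^m}\|\zeta_1+\dots+\zeta_k\|\le\varepsilon+\frac1\kappa+2\kappa\mathcal N(\zeta)^2 .$$
The infimum over $\varepsilon$ and $\kappa$ is $2\sqrt2\,\mathcal N(\zeta)$. Passing from dyadic to all integers costs a factor $\sqrt2$. ∎

**Proof of Proposition 3.2 (a).** For admissible $\zeta$, the covariances of $\langle f,\zeta_k\rangle$ are summable by (3.5), and
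$$\lim_n\frac1n\,\mathbb E\langle f,\zeta_1+\dots+\zeta_n\rangle^2\le2\mathcal N(\zeta)^2\|f\|_\infty^2 .\tag{3.8}$$
For $\zeta=Z$, this limit is $\Gamma(f)$.

The set $T_j=\{V>1/j\}$ is bounded. Let $\Pi_j$ be the operator that averages over the intersections of $T_j$ with the dyadic intervals of length $2^{-j}$, and vanishes off $T_j$. It is a contraction of $\mathbb L_1(dt)$ with finite rank. Approximating by continuous functions, we see that $\Pi_jx\to x\mathbf 1_{V>0}$ for every $x$. Moreover,
$$\mathbb E|\mathbb E_0\Pi_jZ_k(t)|\le a_k\mathbf 1_{T_j}(t)\le j\,(a_k\wedge V(t)).$$
Hence $\zeta'_k=Z_k-\Pi_jZ_k$ and $\zeta''_k=\mathbb E_k\Pi_jZ_{k+q}$ are admissible for all $j,q\ge1$.

Fix $\varepsilon>0$. The terms of the series
$$\mathcal N(\zeta')^2=\sum_{k\ge0}\mathbb E\big(\|(I-\Pi_j)Z_0\|\,\|(I-\Pi_j)\mathbb E_0Z_k\|\big)$$
are dominated by $4\|Z_0\|\,\|\mathbb E_0Z_k\|$. By dominated convergence we can choose $j$ with $\mathcal N(\zeta')\le\varepsilon$. Since $\mathcal N(\zeta'')^2\le2|T_j|^2\sum_{k\ge q}a_k$, we can then choose $q$ with $\mathcal N(\zeta'')\le\varepsilon$. With $\Psi_k=\sum_{i=0}^{q-1}\mathbb E_k\Pi_jZ_{k+i}$ and $e_k=\Psi_k-\mathbb E_{k-1}\Psi_k$, we have
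$$Z_k=e_{k+1}+\Psi_k-\Psi_{k+1}+\zeta'_k+\zeta''_k .\tag{3.9}$$

The $\Psi_k$ are bounded, and the $e_k$ are bounded, stationary, ergodic martingale differences in a finite-dimensional space. By the martingale LIL [3, Theorem 2.3 and Corollary 2.6], their partial sums divided by $\sqrt{2nLLn}$ are almost surely relatively compact. The limit set is the ellipsoid $K_\varepsilon$ with support function $f\mapsto(\mathbb E\langle f,e_0\rangle^2)^{1/2}$.

By (3.8) and (3.9), this support function is within $2\sqrt2\,\varepsilon$ of $\sqrt\Gamma$ on the unit ball of $\mathbb L_\infty$. The compact convex sets $K_\varepsilon$ are therefore Cauchy in the Hausdorff metric as $\varepsilon\to0$. Their limit is compact and convex with support function $\sqrt\Gamma$, so it equals $K$.

By Lemma 3.2, $S_n/\sqrt{2nLLn}$ is asymptotically within $8\varepsilon$ of the normalized martingale. Letting $\varepsilon\to0$ along a sequence proves the assertion about $S_n$.

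Finally, with $s=\sqrt{n/(2LLn)}$,
$$s\,\mathcal W_n=\varphi_s\Big(\frac{S_n}{\sqrt{2nLLn}}\Big),\qquad\varphi_s(x)=\|s(F-G)+x\|-\|s(F-G)\| .$$
The maps $\varphi_s$ are $1$-Lipschitz, and they converge pointwise to $\varphi$ by dominated convergence. The convergence is thus uniform on compact sets, which proves the assertion about $\mathcal W_n$. ∎

### 3.3 Almost sure rates of convergence

**Proposition 3.3.** *Let $p\in(1,2)$. Then $n^{1-1/p}\mathcal W_n\to0$ almost surely for every member of $\mathcal C(a,H)$ if and only if*
$$\int_0^1\ell(u)^{p-1}Q(u)^p\,du<\infty .\tag{3.10}$$

**Remark 3.3.** This is Rio's condition [11], with the rearrangement of $V$ in place of the marginal tail. The proof of sufficiency adapts that of [5, Proposition 5.1].

**Proof of Proposition 3.3.** If (3.10) fails, the basic example has $\mathbb E\|\Xi\|^p=\infty$. Then $\limsup_jj^{-1/p}\|\Xi_j\|=\infty$, and $n^{1-1/p}\mathcal W_n$ is almost surely unbounded.

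Assume (3.10). Let $n=2^m$, $x=\varepsilon n^{1/p}$ and $u=\inf\{w:R(w)\le x\}\vee n^{-2}$, and use (3.3) with $\zeta=Z$. The variables $e_k=\xi_k+\gamma_k-\gamma_{k-1}-r_{k-1}$ are martingale differences. With $\Lambda_q(v)=\sum_{j<q}a_j\wedge v$,
$$\mathbb Ee_k(t)^2=\mathbb E(\xi_0+\gamma_0)(t)^2-\mathbb E(\gamma_0+r_0)(t)^2\le\mathbb E\big(\xi_0^2+2|\xi_0\gamma_0|+2|\gamma_0r_0|\big)(t)\le C\Lambda_q(V(t))\mathbf 1_T(t).$$
Fix $\theta\in(p-1,1)$ and write $w'=w\vee u$. The Doob, Minkowski and Cauchy–Schwarz inequalities give
$$\begin{aligned}\frac1n\,\mathbb E\max_{k\le n}\|e_1+\dots+e_k\|^2&\le C\Big(\int_0^{Q(u)}\sqrt{\Lambda_q(H)}\Big)^2\le CQ(u)^{1-\theta}\int_0^{Q(u)}t^\theta\Lambda_q(H(t))\,dt\\&\le CQ(u)^{1-\theta}\int_0^1\ell(w')Q(w')^{1+\theta}dw\le Cx^{1-\theta}\int_0^1(R\wedge x)^\theta Q .\end{aligned}$$
The last step uses $Q(u)\ell(w')\le x$. By (3.4), $\|\gamma_k\|\le2x$, and Markov's inequality applies to the remainders. Hence
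$$\mathbb P\Big(\max_{k\le n}\|S_k\|>6x\Big)\le\frac{Cn}{x^{1+\theta}}\int_0^1(R\wedge x)^\theta Q+\frac{Cn}x\int_0^{n^{-2}}Q .$$
Summed over $m$, the first term is at most $C_\varepsilon\int R^{p-1}Q<\infty$. The second is $O(n^{1/p-1})$ by Hölder's inequality. Since $n|\mathcal W_n|\le\|S_n\|$, the Borel–Cantelli lemma completes the proof. ∎

## 4 The case of strongly mixing martingale differences

In this section $a_k=0$ for $k\ge1$. Thus $(Z_k)$ is a martingale difference sequence, $\ell=1$ and $\Lambda(v)=v$. Let $\alpha(n)\le\beta(n)$ denote the usual strong mixing and absolute regularity coefficients of $(X_k,Y_k)$. Consider the condition
$$\int_0^1Q^2<\infty\qquad\text{and}\qquad J(x)=o(\sqrt x)\ \text{ as }x\to\infty.\tag{4.1}$$

**Proposition 4.1.** *Let $a_k=0$ for $k\ge1$.*

(a) *Under (4.1), the compact LIL holds for every member of $\mathcal C(a,H)$ such that $\alpha(n)=O(\exp(-n^\delta))$ for some $\delta>0$.*

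(b) *Let $(b_n)_{n\ge1}$ be positive and nonincreasing, and suppose that $b_n=O(\exp(-n^\delta))$ holds for no $\delta>0$. Then there are $H$ satisfying (4.1) and a member of $\mathcal C(a,H)$ such that $F=G$, $\beta(n)\le b_n$ for all $n\ge1$, and (3.1) holds.*

**Remark 4.1.** Condition (4.1) is the exact one for the i.i.d. members of the class. It is sufficient by (a). Conversely, the basic example is now i.i.d. If it satisfies the compact LIL, then by [9, Theorem 8.6] we have $\mathbb E(\int Z_0)^2<\infty$ and $S_n/\sqrt{nLLn}\to0$ in probability. Lemma 2.1 with $B=\{H>1/n\}$ then gives (4.1).

In Remark 3.2, the i.i.d. threshold is therefore $\kappa>0$, against $\kappa>1$ for martingale differences. Part (b) shows that the Ledoux–Talagrand criterion can fail for square-integrable martingale differences in $\mathbb L_1$ that mix faster than any power of $n$.

**Proof of Proposition 4.1 (a).** In (3.9) we may take $q=1$ and $\zeta''=0$. So it suffices to check (3.7) for $\zeta=\zeta'$. Here $\zeta_k$ is a function of $(X_k,Y_k)$, $g_k=|\zeta_k|$ and $\sigma=\sqrt V$.

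Let $n=2^m$ and $B_m=\{V>2^{-m}m^{2+1/\delta}\}$. The covariance inequality for bounded variables gives
$$|\mathrm{Cov}(\zeta_0(t)^2,\zeta_k(t)^2)|\le C\big(e^{-k^\delta}\wedge V(t)\big).$$
For $t\in B_m$ it follows that
$$\mathrm{Var}\Big(\frac1n\sum_{k\le n}\zeta_k(t)^2\Big)\le\frac CnV(t)\,m^{1/\delta}\le\frac{CV(t)^2}{m^2}.$$
By Minkowski's inequality, $\mathrm{Var}\,\Delta_n(B_m)\le Cm^{-2}(\int_{B_m}\sigma)^4$. Chebyshev's inequality and the Borel–Cantelli lemma now show that, almost surely for large $m$,
$$\Delta_n(B_m)\le(c^2+1)\Big(\int_{B_m}\sigma\Big)^2\le(c^2+1)J(\log m)^2=o(\log m).$$

For the remaining values of $V$, let $O_j=\{2^{-j-1}<V\le2^{-j}\}$ and $c_j=\int_{O_j}\sigma$ for $j\ge0$. Since $c_j\le2^{-j/2}Q(2^{-j-1})$, we have $\sum_jc_j^2<\infty$. Define $m_1=3$ and $m_{r+1}=m_r+\lceil\log m_r\rceil$. Let $B^{(r)}$ be the union of the $O_j$ with $|j-m_r|\le C_1\log m_r$, and set $B'_m=B^{(r)}$ for $m_r\le m<m_{r+1}$.

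If $C_1$ is large enough, $B_m\cup B_m'$ covers $\{V>2^{-m}m^{-4}\}$ for large $m$. Each $j$ is used for a bounded number of indices $r$. So, by the Cauchy–Schwarz inequality,
$$\sum_r\frac1{\log m_r}\Big(\int_{B^{(r)}}\sigma\Big)^2\le C\sum_jc_j^2<\infty .$$
By (3.6), $\Delta_n(B_m')=o(\log m)$ almost surely. ∎

**Proof of Proposition 4.1 (b).** For every $\delta>0$, there are infinitely many $N$ with $b_N>\exp(-N^\delta)$. We can therefore choose increasing integers $N_i$, $i\ge1$, such that
$$w_i=2^{-i-1}\big(b_{N_i}\wedge N_i^{-1}\big),\qquad x_i=\log\log(1/w_i)$$
satisfy $x_1\ge1$, $x_{i+1}\ge4x_i$ and $x_i\le i^{-2}\log N_i$. In particular $w_{i+1}\le w_i^4$.

Let $A^{(i)}=\eta_i\min(U^{-1/2},N_i^{1/2})$, with $U$ uniform on $(0,1)$. Choose $\eta_i$ so that
$$K_i:=\int_0^\infty\sqrt{w_i\,\mathbb P(A^{(i)}>t)}\,dt=\sqrt{w_i}\,\eta_i\big(1+\tfrac12\log N_i\big)=i^{-1/4}\sqrt{x_i}.$$
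Put $H(t)=\sum_iw_i\mathbb P(A^{(i)}>t)$.

We first check (4.1). We have
$$\int_0^1Q^2=\sum_iw_i\eta_i^2(1+\log N_i)\le\sum_i\frac{4K_i^2}{\log N_i}<\infty .$$
For $x_j\le x<x_{j+1}$ and $v=\exp(-e^x)$, we have $\sum_{i>j}w_i\le2v$. Since the $K_i$ grow geometrically,
$$J(x)\le\sum_{i\le j}K_i+\sqrt{2v}\,Q(v)\le3j^{-1/4}\sqrt x+C=o(\sqrt x).$$

Now build independent layers $i\ge1$. In layer $i$, each time is *marked* with probability $p_i=w_i/N_i$. Each time also carries a copy of $A^{(i)}$ and a fair sign, and all these variables are independent. The layer is *active* at time $k$ if it has a mark in $(k-N_i,k]$. This has probability at most $w_i$, so only finitely many layers are active at any time.

At time $k$, take the variable $A$ and the sign from the highest active layer. Set $(X_k,Y_k)=(0,A)$ or $(A,0)$ according as the sign is $1$ or $-1$. Set $(X_k,Y_k)=(0,0)$ if no layer is active. This sequence is stationary and ergodic, with $F=G$, $\alpha_{X,Y}(1)=0$ and $V\le H\mathbf 1_{[0,\infty)}$.

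Resample all variables attached to times $\le0$. The sequence changes at some time $\ge n$ only if an old or new mark at a time $\le0$ activates its layer at time $n$. Consequently
$$\beta(n)\le2\sum_{i:\,N_i>n}w_i\le b_n .$$

Let $n_i=\lfloor1/(ip_i)\rfloor$, so that $N_i\le n_i\le w_i^{-2}$. Let $E_i$ be the event that layer $i$ has a mark in $[1,n_i]$ and that
$$\Big\|\sum\pm\mathbf 1_{[0,A^{(i)})}\Big\|\ge\frac{K_i}{4\sqrt{p_i}},$$
where the sum uses the variables of layer $i$ at the $N_i$ consecutive times starting from the first such mark. For $0\le t<\eta_i\sqrt{N_i}$, the variance of this sum at $t$ is $N_i\mathbb P(A^{(i)}>t)\ge1$. Lemma 2.1 therefore gives $\mathbb P(E_i)\ge1/(Ci)$. The $E_i$ are independent, so infinitely many of them occur.

The probability that a layer higher than $i$ is active somewhere in $[1,2n_i]$ is at most $3n_i\sum_{j>i}w_j\le6w_i^2$, which is summable. Thus, almost surely, for infinitely many $i$,
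$$2\max_{k\le2n_i}\|S_k\|\ge\frac{K_i}{4\sqrt{p_i}}\ge\frac{i^{1/4}}4\sqrt{n_ix_i}.$$
Since $LL(2n_i)\le x_i+2$, this proves (3.1). ∎

## References

[1] E. del Barrio, E. Giné and C. Matrán (1999), Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Ann. Probab.* **27**, 1009–1071. (The one-sample i.i.d. precursor of Proposition 3.1.)

[2] P. Berthet, J. Dedecker and F. Merlevède (2020), Central limit theorem and almost sure results for bivariate empirical $W_1$ distances. Preprint hal-02881842v1.

[3] C. Cuny (2015), A compact LIL for martingales in 2-smooth Banach spaces with applications. *Bernoulli* **21**, 374–400.

[4] C. Cuny (2017), Invariance principles under the Maxwell–Woodroofe condition in Banach spaces. *Ann. Probab.* **45**, 1578–1611.

[5] J. Dedecker and F. Merlevède (2017), Behavior of the Wasserstein distance between the empirical and the marginal distributions of stationary $\alpha$-dependent sequences. *Bernoulli* **23**, 2083–2127.

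[6] J. Dedecker and F. Merlevède (2023), Almost sure invariance principle for the Kantorovich distance between the empirical and the marginal distributions of strong mixing sequences. arXiv:2301.05512.

[7] P. Doukhan, P. Massart and E. Rio (1994), The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* **30**, 63–82.

[8] H. J. Kushner (1984), *Approximation and Weak Convergence Methods for Random Processes*. MIT Press.

[9] M. Ledoux and M. Talagrand (1991), *Probability in Banach Spaces*. Springer-Verlag, Berlin.

[10] E. Rio (1995), The functional law of the iterated logarithm for stationary strongly mixing sequences. *Ann. Probab.* **23**, 1188–1203.

[11] E. Rio (1995), A maximal inequality and dependent Marcinkiewicz–Zygmund strong laws. *Ann. Probab.* **23**, 918–937.

[12] V. Strassen (1966), A converse to the law of the iterated logarithm. *Z. Wahrsch. Verw. Gebiete* **4**, 265–268.
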